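# One Inequality for the Local and Semi-Local Convergence of a Parametric Family of Two-Step Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros, Shakhno and Shakhov established a local and a semi-local convergence theorem for two-step Newton-type methods with uniformly bounded operator weights in Banach spaces. Both theorems assume generalized continuity of the first derivative, and the second also assumes a suitable bound on a scalar majorizing sequence. We derive both from one elementary inequality, which compares the residual at any point with the distance from that point to a zero of a linearization. The hypotheses, convergence radius, majorizing sequence and error bounds are unchanged. One original assertion needs a correction: in two degenerate semi-local cases, the iterates are only guaranteed to stay in a closed ball, rather than an open one.

**Keywords:** two-step method; Banach space; local and semi-local convergence; majorizing sequence; generalized continuity

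**MSC:** 65J15; 65H10; 47J25; 49M15

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subset X$ be open and convex, and let $F:D\to Y$ be continuously Fréchet differentiable. Many iterative methods for the equation

$$F(x)=0 \tag{1}$$

take a Newton step and then correct it, reusing the derivative already computed. A general scheme of this kind is

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=x_n-p_nF'(x_n)^{-1}F(x_n)-q_nF'(x_n)^{-1}F(y_n), \end{aligned} \tag{2}$$

where the weights $p_n,q_n$ belong to the space $\mathcal L(X)$ of bounded linear operators on $X$ and may depend on the iterates. The choice $p_n=I$, $q_n=0$ is Newton's method, and $p_n=q_n=I$ is Traub's two-step method [2]. Scalar weights built from the residuals give the fourth-order methods of Cordero et al. [3] and of Singh and Sharma [4].

Argyros, Shakhno and Shakhov [1] proved local and semi-local convergence of (2) under conditions that involve only the first derivative of $F$. Theirs are the only proofs of these two theorems known to us. They rest on four integral representations (formulas (16), (18), (32) and (36) of [1]), each followed by its own estimates.

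Here one inequality, Lemma 1, replaces all four. Its lower half bounds the error of the Newton step. Its upper half bounds the residuals, and shows that the two residual majorants of the semi-local theory are values of one scalar function. The semi-local induction then carries a single assertion, which yields the location of the iterates, the Cauchy property and the error bound together. Apart from completeness, we use only the Neumann series and the fundamental theorem of calculus.

The ingredients are classical. Majorization by a scalar sequence goes back to Kantorovich [5], and Ortega [6] and Argyros and Ren [7] used it in short proofs for Newton's method. The closest work in spirit is that of Ferreira and Svaiter [8,9] and Ferreira [10], who organize the analysis of exact and inexact Newton steps around the linearization error. The normalization in Remark 1 is used in [8], and a two-sided residual bound centered at the starting point appears in [9, Corollary 3.5]. Those papers work with different majorant conditions and do not give the estimates of [1]. Our contribution is to leave both the test point and the linear operator free in the residual bound, so that one statement serves at every stage of both proofs.

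Section 2 proves the inequality and the local theorem, and Section 3 the semi-local theorem. Section 4 gives two examples, one of which shows that the open-ball assertion of [1, Theorem 2] fails in a degenerate case. Section 5 concludes.

## 2. Local Convergence Analysis

We write $U(x,r)$ and $U[x,r]$ for the open and closed balls. A *modulus* is a nonnegative, continuous, nondecreasing function on an interval $[0,\rho)$, where $0<\rho\le\infty$. For a modulus $w$, put

$$\hat w(t)=\int_0^t w(\tau)\,d\tau=t\int_0^1w(\theta t)\,d\theta=t\int_0^1w((1-\theta)t)\,d\theta .$$

The local hypotheses of [1] are the following.

**(H₁)** $g_0$ is a modulus on $[0,\infty)$, and $g_0(t)=1$ has a least positive root $s_0$.

**(H₂)** $g$ is a modulus on $[0,s_0)$, and $h_1(t)=1$ has a least root $s_1$ in $(0,s_0)$, where

$$h_1(t)=\frac{\int_0^1g((1-\theta)t)\,d\theta}{1-g_0(t)}.$$

**(H₃)** For given $p,q\ge0$, the equation $h_2(t)=1$ has a least root $s_2$ in $(0,s_0)$, where

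$$h_2(t)=h_1(t)+\frac{p\left(1+\int_0^1g_0(\theta t)\,d\theta\right)+q\left(1+\int_0^1g_0(\theta h_1(t)t)\,d\theta\right)h_1(t)}{1-g_0(t)}.$$

Set $s=\min\{s_1,s_2\}$. By monotonicity, $g_0<1$ on $[0,s_0)$. Hence $h_1$ and $h_2$ are nondecreasing, and both are less than $1$ on $[0,s)$.

**(H₄)** There are a solution $x^*\in D$ of (1) and an invertible $A\in\mathcal L(X,Y)$ with $\|A^{-1}(F'(u)-A)\|\le g_0(\|u-x^*\|)$ for all $u\in D$.

**(H₅)** $\|A^{-1}(F'(u_2)-F'(u_1))\|\le g(\|u_2-u_1\|)$ for all $u_1,u_2\in D\cap U(x^*,s_0)$ for which the right side is defined.

**(H₆)** $\|I-p_n\|\le p$ and $\|q_n\|\le q$ for all $n$.

**(H₇)** $U[x^*,s]\subset D$.

**Remark 1.** Replacing $F$ by $A^{-1}F$, with the same weights, changes neither the solutions nor the iterates. In all proofs we therefore take $Y=X$ and $A=I$.

Suppose that $x_n\in D$ and $\|F'(x_n)-I\|\le k<1$. By the Neumann series, $F'(x_n)$ has an inverse of norm at most $1/(1-k)$. So $y_n$ is defined, and $x_{n+1}$ is defined as soon as $y_n\in D$. Since $x_{n+1}-y_n=(I-p_n)(x_n-y_n)-q_nF'(x_n)^{-1}F(y_n)$, condition (H₆) gives

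$$\|y_n-x_n\|\le\frac{\|F(x_n)\|}{1-k},\qquad \|x_{n+1}-y_n\|\le p\|y_n-x_n\|+\frac{q\|F(y_n)\|}{1-k}. \tag{3}$$

All remaining estimates on $F$ come from the next lemma.

**Lemma 1.** *Let $Y=X$. Let $x,z\in D$, $y\in X$ and $L\in\mathcal L(X)$ satisfy $F(x)=L(x-y)$ and $\|L-I\|\le k$. Let $w$ be a modulus with $\|F'(u)-L\|\le w(\|u-x\|)$ for all $u$ on the segment from $x$ to $z$. Then*

$$\Big|\,\|F(z)\|-\|z-y\|\,\Big|\le k\|z-y\|+\hat w(\|z-x\|). \tag{4}$$

**Proof.** Take norms in the identity

$$F(z)-(z-y)=(L-I)(z-y)+\int_0^1\big[F'(x+\theta(z-x))-L\big](z-x)\,d\theta ,$$

which holds because the integral equals $F(z)-F(x)-L(z-x)=F(z)-L(z-y)$. □

We can now prove Theorem 1 of [1].

**Theorem 1.** *Assume (H₁)–(H₇), and let $x_0\in U(x^*,s)$. Then the iterates (2) are well defined and converge to $x^*$. With $e_n=\|x_n-x^*\|$, for all $n\ge0$,*

$$\|y_n-x^*\|\le h_1(e_n)e_n\le e_n<s,\qquad e_{n+1}\le h_2(e_n)e_n\le e_n. \tag{5}$$

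**Proof.** Put $\varphi(t)=t+\hat g_0(t)$. Lemma 1 with $x=y=x^*$, $L=I$, $k=0$ and $w=g_0$ gives $\|F(z)\|\le\varphi(\|z-x^*\|)$ for all $z\in D$.

Suppose that $t=e_n<s$, and put $k=g_0(t)<1$. Lemma 1 with $(x,y,L,w)=(x_n,y_n,F'(x_n),g)$ and $z=x^*$ gives $(1-k)\|y_n-x^*\|\le\hat g(t)$. Thus $\|y_n-x^*\|\le h_1(t)t\le t$, so $y_n\in D$. By (3),

$$e_{n+1}\le\|y_n-x^*\|+\|x_{n+1}-y_n\|\le h_1(t)t+\frac{p\,\varphi(t)+q\,\varphi(h_1(t)t)}{1-k}=h_2(t)t\le t.$$

Induction gives (5). Since $h_2$ is nondecreasing, $e_n\le h_2(e_0)^ne_0\to0$. □

The same lemma isolates the solution.

**Proposition 1.** *Let $g_0$ be a modulus on $[0,\infty)$ for which (H₄) holds, and let $\rho>0$ satisfy $\int_0^1g_0(\theta\rho)\,d\theta<1$. Then $x^*$ is the only solution of (1) in $D\cap U[x^*,\rho]$.*

**Proof.** Let $z$ be a solution in this set, and put $t=\|z-x^*\|$. Lemma 1 with $x=y=x^*$, $L=I$, $k=0$ and $w=g_0$ gives $t\le\hat g_0(t)\le t\int_0^1g_0(\theta\rho)\,d\theta$. Hence $t=0$. □

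## 3. Semi-Local Convergence Analysis

No solution is now assumed to exist. The hypotheses of [1] are as follows.

**(C₁)** $v_0$ is a modulus on $[0,\infty)$, and $v_0(t)=1$ has a least positive root $r_0$.

**(C₂)** $v$ is a modulus on $[0,r_0)$. Given $p,q,b_0\ge0$, set $a_0=0$, write $k_n=v_0(a_n)$, and define

$$\begin{aligned} c_n&=\hat v(b_n-a_n), & a_{n+1}&=b_n+p(b_n-a_n)+\frac{qc_n}{1-k_n},\\ d_{n+1}&=\hat v(a_{n+1}-a_n)+(1+k_n)(a_{n+1}-b_n),\qquad & b_{n+1}&=a_{n+1}+\frac{d_{n+1}}{1-k_{n+1}}. \end{aligned} \tag{6}$$

**(C₃)** The recursion (6) is defined for all $n$, and there is $r<r_0$ with $a_n\le r$ and $k_n<1$ for all $n$.

By induction, $a_0\le b_0\le a_1\le b_1\le\cdots$. This sequence therefore has a limit $r^*\le r$.

**(C₄)** There are $x_0\in D$ and an invertible $A\in\mathcal L(X,Y)$ with $\|A^{-1}(F'(u)-A)\|\le v_0(\|u-x_0\|)$ for all $u\in D$. Moreover, $b_0\ge\|F'(x_0)^{-1}F(x_0)\|$, where the inverse exists because $v_0(0)<1$.

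**(C₅)** $\|A^{-1}(F'(u_2)-F'(u_1))\|\le v(\|u_2-u_1\|)$ for all $u_1,u_2\in D_2:=D\cap U(x_0,r_0)$ for which the right side is defined.

**(C₆)** $\|I-p_n\|\le p$ and $\|q_n\|\le q$ for all $n$.

**(C₇)** $U[x_0,r^*]\subset D$.

The next result is Theorem 2 of [1], with the exceptions to its open-ball assertion made explicit.

**Theorem 2.** *Assume (C₁)–(C₇). Then the iterates (2) are well defined, remain in $U[x_0,r^*]$, and converge to a solution $x^*\in U[x_0,r^*]$ of (1), with*

$$\|x^*-x_n\|\le r^*-a_n\qquad(n\ge0). \tag{7}$$

*Every $x_n\ne x^*$ lies in the open ball $U(x_0,r^*)$. All $x_n$ lie in that ball, except possibly when $b_0=0$ or $F$ is affine on $D_2$.*

**Proof.** Label the points $x_0,y_0,x_1,y_1,\dots$ with the numbers $a_0,b_0,a_1,b_1,\dots$. Call an initial part of this list *majorized* if its points are defined and the distance between any two of them is at most the difference of their labels. By the triangle inequality, it suffices to check consecutive points. A majorized part lies in $U[x_0,r^*]\subset D_2$, has diameter less than $r_0$, and satisfies $\|F'(x_n)-I\|\le k_n<1$ at each of its points $x_n$.

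Let $z$, with label $t$, come after $x_n$ in a majorized part. Lemma 1 with $(x,y,L,w)=(x_n,y_n,F'(x_n),v)$ gives

$$\|F(z)\|\le(1+k_n)(t-b_n)+\hat v(t-a_n). \tag{8}$$

The right side is $c_n$ for $z=y_n$, and $d_{n+1}$ for $z=x_{n+1}$. So, by (3), a majorized part ending at $y_n$ or at $x_{n+1}$ extends by one point, since, respectively,

$$\begin{aligned}\|x_{n+1}-y_n\|&\le p(b_n-a_n)+\frac{qc_n}{1-k_n}=a_{n+1}-b_n,\\ \|y_{n+1}-x_{n+1}\|&\le\frac{d_{n+1}}{1-k_{n+1}}=b_{n+1}-a_{n+1}.\end{aligned}$$

The part $x_0,y_0$ is majorized by (C₄), and hence so is the whole list. In particular, $\|x_m-x_n\|\le a_m-a_n$ for $m\ge n$. Thus $x_m$ converges to some $x^*\in U[x_0,r^*]$ satisfying (7). By (8), $\|F(x_n)\|\le d_n\le b_n-a_n$ for $n\geq1$, and $b_n-a_n\to0$. Hence $F(x^*)=0$.

It remains to consider the open ball. We have $\|x_n-x_0\|\le a_n$, and $a_n=r^*$ forces $x_n=x^*$ by (7). If $F$ is not affine on $D_2$, then $v(t)>0$ for $t>0$, since otherwise (C₅) would make $F'$ constant on the convex set $D_2$. Then $b_n>a_n$ implies $b_{n+1}-a_{n+1}\ge d_{n+1}\ge c_n>0$. If also $b_0>0$, it follows that $a_n<b_n\le r^*$ for all $n$. □

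Uniqueness again follows from Lemma 1.

**Proposition 2.** *Let $v_0$ be a modulus on $[0,\infty)$ for which the first inequality of (C₄) holds. Let $z_1\in D\cap U[x_0,r_1]$ solve (1), and let $r_2\ge r_1$ satisfy*

$$\int_0^1v_0((1-\theta)r_1+\theta r_2)\,d\theta<1.$$

*Then $z_1$ is the only solution of (1) in $D\cap U[x_0,r_2]$.*

**Proof.** Let $z$ be another solution in this set, and put $t=\|z-z_1\|>0$. The point $z_1+\theta(z-z_1)$ is within $(1-\theta)r_1+\theta r_2$ of $x_0$. So Lemma 1 applies with $x=y=z_1$, $L=I$, $k=0$ and $w(\tau)=v_0(r_1+(r_2-r_1)\tau/t)$. It gives $t\le\hat w(t)<t$, a contradiction. □

**Remark 2.** Propositions 1 and 2 use the bound on $F'-A$ throughout $D$, as the theorems do. The corresponding propositions of [1] state this bound only on a ball that may be smaller than the ball of uniqueness.

## 4. Numerical Examples

In both examples, $X=Y=D=\mathbb R$ and $A=1$.

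### 4.1. Example 1: Equality in Lemma 1

Let $F(x)=x-x|x|/2$, $x^*=0$ and $g_0(t)=g(t)=t$. Take $p_n=1$, $q_n=0$ and $p=q=0$. Then $h_1(t)=h_2(t)=t/(2(1-t))$ and $s=2/3$. For $|x_n|<1$,

$$x_{n+1}=y_n=-\frac{x_n|x_n|}{2(1-|x_n|)}.$$

So (4) is an equality at $z=x^*$ with $x=x_n$, $y=y_n$, $L=F'(x_n)$, $k=|x_n|$ and $w=g$, and both bounds $h_j(e_n)e_n$ in (5) are attained. From $x_0=2/3$ the iterates alternate between $\pm2/3$. This recovers the classical optimal radius for Newton's method; see [10, Section 3.1].

### 4.2. Example 2: An Iterate on the Boundary

Let $F(x)=x-1$, $x_0=0$ and $p_n=q_n=1$. Take $v_0(t)=t/2$, $v=0$, $p=0$, $q=1$ and $b_0=1$. Then $r_0=2$ and $a_n=b_n=1$ for $n\ge1$, so (C₁)–(C₇) hold with $r=r^*=1$. However, $x_1=x^*=1$ does not belong to $U(x_0,r^*)$.

Similarly, $b_0=0$ always gives $r^*=0$, and then the open ball is empty. Neither exception in Theorem 2 can therefore be removed.

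## 5. Conclusions

Under the hypotheses of [1], the local and semi-local theorems for method (2) follow from inequality (4) and the step bounds (3). Taking $L=F'(x_n)$ in (4) gives the Newton error at $z=x^*$, and the majorants $c_n$ and $d_{n+1}$ at $z=y_n$ and $z=x_{n+1}$. Taking $L=I$ at a solution gives the local residual bound and both uniqueness results. The radius and error bounds of [1] are recovered exactly. The only change to the conclusions of its two theorems is the necessary passage to a closed ball when $b_0=0$ or $F$ is affine on $D_2$.
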